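# The critical polynomial degree in inverse optimal control for discrete-time nonlinear stochastic systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convex methods for Inverse Optimal Control (IOC) fit a cost function and a polynomial value function jointly to expert demonstrations. For the estimator of Wang, Zhang and Ringh, consistency has been analyzed in an iterated limit, and under norm bounds that are left out when the estimator is computed. This leaves open how high the degree may be for a given amount of data.

In this paper, we determine the critical degree up to a constant factor. With $M$ demonstrations and $n$ state variables, the estimator without norm bounds is consistent if $d\to\infty$ and $d^2\le cM^{1/n}\log M$. Conversely, suppose that the transitions stay inside the state set and that the expert's switching or saturation makes the value function nonsmooth. Then every optimal solution collapses to the zero cost when $CM^{1/n}\log M\le d^2\le c'M^{2/n}$. Moreover, as $d\to\infty$ for fixed data, the objective becomes that of inverse optimal transport, and it ignores both the discount factor and the state cost. Finally, we show that smoothing the moment vector restores consistency with no restriction on the growth of the degree.

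*Key words:* Inverse optimal control, stochastic system, sum-of-squares optimization, sample complexity, polynomial inequalities.

## 1 Introduction

Inverse Optimal Control (IOC) explains an expert's actions by a cost function for which they are optimal. For nonlinear stochastic systems, testing optimality requires a value function, which is rarely available in closed form. Wang, Zhang and Ringh [17] therefore treat it as a second unknown. They represent it by a polynomial and minimize the slack of the Bellman inequality over the demonstrations. A normalization of the integral of the slack excludes the zero cost. The result is a convex program that needs only short trajectories.

The user of this program has to choose the degree. The consistency theorem [17, Thm. 4.2] lets the degree tend to infinity before the sample size, and it is recommended there to raise the degree before collecting more data. Its proof uses fixed bounds on the supremum norm and on the Lipschitz constant of the value function. The implementation [17, Sec. 5] omits all norm bounds, on the grounds that they should be inactive. It is therefore natural to ask how high a degree a given data set can support.

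Counting parameters suggests that degree $d$ in $n$ variables needs about $d^n$ demonstrations. We show that the correct order is $(d^2/\log d)^n$.

### 1.1 Related works

IOC through occupation measures and polynomial optimization goes back to Pauwels, Henrion and Lasserre [12], who treat deterministic continuous-time systems and bound the sampling error. Kamoutsi et al. [10] give a normalized linear program, with finite-sample bounds, for continuous Markov decision processes. The method of [17] is extended in [16] to weak Feller kernels and noisy observations, again with norm bounds. Fast rates are known for entropy-regularized estimators [14], in which the value function is not a free variable. To our knowledge, none of these works identifies a degree at which the estimator fails.

Our tools come from approximation theory. Coppersmith and Rivlin [6] proved that a univariate polynomial of degree $d<M$, bounded by one at $M$ equispaced points, can be as large as $\exp(\Theta(d^2/M))$ and no larger. Other deterministic nodes are treated in [1], and random univariate nodes in [18]. On the cube, $M\gtrsim d^{2n}\log d$ uniform samples make least squares stable [5], and an empty corner forces $M\gtrsim d^{2n}$ in robust regression [2]. The threshold for IOC lies beyond the range in which sampling is stable, so these multivariate results do not locate it.

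We borrow three ideas. Our upper bound uses the small-ball method [11]. Our lower bound uses the classical device, familiar from the Coppersmith–Rivlin problem, of multiplying a peaked polynomial by one that vanishes at the nearby nodes. Our remedy is a form of vicinal risk minimization [4].

### 1.2 The contributions

Our contributions are as follows.

i. We prove almost sure consistency, with a rate and without norm bounds, up to degrees of order $(M^{1/n}\log M)^{1/2}$. We also prove that this order is sharp, including the logarithm (Theorem 4.1).

ii. We show that supremum-norm bounds only move the threshold to $M^{1/n}$. The objective at infinite degree is that of an inverse optimal transport problem (Proposition 5.1).

iii. We give an estimator of the same size whose error bound holds for all degrees simultaneously (Theorem 5.2).

Sec. 2 states the problem and Sec. 3 collects basic estimates. The critical degree is established in Sec. 4, and Sec. 5 discusses the two modifications of the estimator. Sec. 6 treats a saturated linear quadratic regulator, for which arbitrarily wrong state costs become exact minimizers. Sec. 7 concludes.

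*Notation:* $P_d$ is the space of polynomials in $x\in\mathbb R^n$ of total degree at most $d$. We write $\|f\|_{\infty,B}$ for the supremum norm on $B$, and omit $B$ when it is the whole domain. Further, $\|f\|_1$ is the $L^1$ norm, $\|f\|_{\rm Lip}$ is the supremum norm plus the Lipschitz constant, and $|B|$ is the volume of $B$. Cubes are axis-parallel. Constants $c,C>0$ may change from line to line and may depend on the model and on fixed parameters, but not on $M$, $d$ or the data. "Eventually" means almost surely for all sufficiently large $M$.

## 2 Problem formulation

We use the Markov control model of [17]. After an affine change of coordinates, the state and action sets are $X=[0,1]^n$ and $A=[0,1]^{n_a}$. We write $\eta=(x,a)\in\mathbb K=X\times A$. The discount factor $\alpha\in(0,1)$, the transition kernel $Q$ and the features $\varphi:\mathbb K\to\mathbb R^{n_\ell}$ are known. For a measure $\nu$ on $\mathbb K$, let $\mathscr P\nu$ be its state marginal and let $q\nu=\int Q(\cdot|\eta)\,\nu(\mathrm d\eta)$. The adjoint is $(q^*V)(\eta)=\int V(y)\,Q(\mathrm dy|\eta)$.

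To a cost parameter $\theta$ and a function $V$ on $X$ we associate
$$F=\theta^T\varphi+\alpha q^*V,\qquad \underline F(x)=\min_{a\in A}F(x,a),\qquad \psi=F-V.$$
The slack $\psi$ splits as
$$\psi=g+u,\qquad g=F-\underline F,\qquad u=\underline F-V. \tag{1}$$
We add the subscripts $\theta,V$ when needed. Note that $g\ge0$, and that $\psi\ge0$ if and only if $u\ge0$. The value function $V_\theta$ of the cost $\theta^T\varphi$ is the unique bounded solution of the Bellman equation $u=0$.

**Assumption 2.1 (Transition density).** It holds that $Q(\mathrm dy|\eta)=\kappa(y|\eta)\,\mathrm dy$, where $\kappa$ is Lipschitz on $X\times\mathbb K$.

**Assumption 2.2 (Cost function).** The features are Lipschitz and the true parameter $\bar\theta$ is nonzero. If $\psi_{\theta,V}\equiv0$ for a continuous $V$, then $\theta=0$.

The last condition removes redundant features, such as constants, for which every policy is optimal. Write $\bar V=V_{\bar\theta}$ and $\bar\psi=\psi_{\bar\theta,\bar V}$, and scale $\bar\theta$ so that $\int_{\mathbb K}\bar\psi=1$.

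**Assumption 2.3 (Demonstrations).** The expert uses a measurable policy $\bar\pi:X\to A$ with $\bar\psi(x,\bar\pi(x))=0$. We observe $M$ independent trajectories $(x_t^i,a_t^i)_{t=1}^N$ of fixed length $N\ge1$. The initial states have a common density $\rho$ with $0<\rho_-\le\rho\le\rho_+<\infty$.

We say that $\theta$ *explains the expert* if $\psi_{\theta,V_\theta}(x,\bar\pi(x))=0$ for almost every $x$. The next two assumptions are used only for the negative results.

**Assumption 2.4 (Interior transitions).** There is $b\in(0,1/2)$ such that $\kappa(y|\eta)=0$ whenever $y\notin Y:=[b,1-b]^n$.

**Assumption 2.5 (Switching).** There are an integer $\sigma\ge1$ and an open ball $U\subset X$ with centre $x^\circ$, cut into two open parts $U^\pm$ by a $C^1$ hypersurface through $x^\circ$, such that the following hold.

(a) For $x\in U^\pm$, we have $\varphi(x,\bar\pi(x))=\varphi^\pm(x)$ and $\kappa(y|x,\bar\pi(x))=\kappa^\pm(y,x)$. Here $\varphi^\pm$ and $\kappa^\pm$ are measurable, and of class $C^{\sigma+1}$ in $x$ on all of $U$, with norms bounded uniformly in $y$.

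(b) For every $\theta\ne0$ that explains the expert, some derivative of $V_\theta$ of order at most $\sigma$ has different limits at $x^\circ$ from $U^+$ and from $U^-$.

The typical cases are a jump of the policy ($\sigma=1$) and the onset of input saturation ($\sigma=2$). All five assumptions are verified for an example in Sec. 6.

Let $\mu_M=\frac1{MN}\sum_{i,t}\delta_{(x^i_t,a^i_t)}$ be the empirical occupation measure, and let $\mu$ be its expectation. The density of $\mathscr P\mu$ lies between $\rho_-/N$ and a constant. Put $R_M(\psi)=\langle\psi,\mu_M\rangle$ and $R(\psi)=\langle\psi,\mu\rangle$. For $d\ge1$, the estimator solves
$$\min_{(\theta,V)\in\mathcal F_d}R_M(\psi_{\theta,V}),\qquad 
\mathcal F_d=\Big\{(\theta,V)\in\mathbb R^{n_\ell}\times P_d:\ \psi_{\theta,V}\ge0,\ \int_{\mathbb K}\psi_{\theta,V}=1\Big\}. \tag{2}$$
This is the program of [17, Sec. 5] with $d=2d_V$ and with nonnegativity imposed exactly, which corresponds to the innermost limit $d_\psi\to\infty$ there. The normalization in [17] is $\int\psi\ge1$, but scaling down to equality never increases the objective. As in [17, Thm. 4.2], consistency means that the risk $R$ of the estimated slack tends to zero.

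**Problem 2.6.** Determine how fast $d=d_M$ may grow with $M$ if (2) is to be consistent.

## 3 Basic properties of the estimator

We use four classical facts. Of these, (P3) is from [3]. The others follow by applying the univariate inequalities [7] in each coordinate.

- **(P1)** (Markov, Nikolskii.) If $p\in P_d$, then $\|\partial_jp\|_\infty\le2d^2\|p\|_\infty$ and $\|p\|_\infty\le Cd^{2n}\|p\|_1$ on $X$.
- **(P2)** (Jackson.) A Lipschitz function $f$ on $X$ is within $C\|f\|_{\rm Lip}/d$ of $P_d$ in the supremum norm.
- **(P3)** (Remez, Brudnyi–Ganzburg.) If $B\subset\mathbb R^n$ is a convex body, $E\subset B$ has positive measure and $p\in P_k$, then $\|p\|_{\infty,B}\le(4n|B|/|E|)^k\|p\|_{\infty,E}$.
- **(P4)** (Bernstein's ellipse inequality.) Let $p\in P_d$, $x\in X$ and $z\in\mathbb C^n$, with $\max_j|z_j-x_j|\le r\le1$. Then $|p(z)|\le e^{Cd\sqrt r}\|p\|_\infty$. If $x\in[b/2,1-b/2]^n$, then $|p(z)|\le e^{Cdr}\|p\|_\infty$, with $C$ depending on $b$.

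Assumptions 2.1 and 2.2 give, for every integrable $V$,
$$\|F\|_{\rm Lip}+\|\underline F\|_{\rm Lip}\le C(\|\theta\|+\|V\|_1). \tag{3}$$
In particular, every $V_\theta$ is Lipschitz. Set $\omega_M=M^{-1/\max(n,2)}\log M$.

**Lemma 3.1.** *Under Assumptions 2.1–2.3, the following hold.*

*(i) Every $(\theta,V)\in\mathcal F_d$ satisfies $\|\theta\|+\|V\|_1\le C$, $\|V\|_\infty\le Cd^{2n}$ and $\|V\|_{\rm Lip}\le Cd^{2n+2}$.*

*(ii) For every Lipschitz $V$ there is $V_d\in P_d$ with $\|V_d-V\|_\infty\le C\|V\|_{\rm Lip}/d$ and $\psi_{\theta,V_d}\ge\psi_{\theta,V}$ for all $\theta$.*

*(iii) Eventually, for all Lipschitz $f$ on $X$, all $\theta$ and all integrable $V$,*
$$|\langle f,\mu_M-\mu\rangle|\le C\omega_M\|f\|_{\rm Lip},$$
$$|\langle F,\mu_M-\mu\rangle|+|\langle g,\mu_M-\mu\rangle|\le C\omega_M(\|\theta\|+\|V\|_1).$$

**PROOF.** (i) We claim that $\|\theta\|+\|V\|_1\le C\|\psi_{\theta,V}\|_1$ for all $\theta$ and all continuous $V$. If not, there is a sequence with $\|\theta_j\|+\|V_j\|_1=1$ and $\|\psi_j\|_1\to0$. By (3) and the Arzelà–Ascoli theorem, along a subsequence $\theta_j\to\theta$ and $F_j$ converges uniformly. Hence $V_j=\int_A(F_j-\psi_j)\,\mathrm da$ converges in $L^1$ to a continuous $V$, and $\psi_{\theta,V}\equiv0$. Assumption 2.2 gives $\theta=0$. Then $V=\alpha q^*V$, so $V=0$, which contradicts $\|\theta\|+\|V\|_1=1$. The remaining bounds follow from (P1).

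(ii) Take $p\in P_d$ from (P2), let $\epsilon=\|p-V\|_\infty$, and put $V_d=p-2\epsilon/(1-\alpha)$.

(iii) For each $t$, the $M$ states $x_t^i$ are independent and identically distributed. The expected 1-Wasserstein distance between their empirical measure and their law is at most $C\omega_M$ [9, Thm. 1]. By McDiarmid's inequality and the Borel–Cantelli lemma, this distance eventually exceeds its mean by at most $C\sqrt{\log M/M}$. This proves the first bound.

Next, apply Hoeffding's inequality to the features and to $\kappa(y|\cdot)$, for $y$ in a grid of mesh $1/M$. Since $\kappa$ is Lipschitz, eventually
$$\|\langle\varphi,\mu_M-\mu\rangle\|+\sup_{y\in X}|\langle\kappa(y|\cdot),\mu_M-\mu\rangle|\le C\sqrt{\log M/M}.$$
Integrating against $V(y)$ gives the bound for $F$. The bound for $g=F-\underline F$ follows from the first bound and (3). ∎

By (i), $\mathcal F_d$ is compact. Applying (ii) to $\bar V$ and normalizing, we find that
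$$\mathcal F_d\ \text{ contains a point with }\ \psi\le\bar\psi+C/d. \tag{4}$$
Hence (2) has a solution, and its optimal value is at most $C/d$.

## 4 Consistency analysis

The following theorem answers Problem 2.6.

**Theorem 4.1.** *Let Assumptions 2.1–2.3 hold, and let $d=d_M$ be a deterministic sequence.*

*(i) For every $\varepsilon\in(0,1)$ there is $c_1>0$ with the following property. If $d^2\le c_1M^{1/n}\log M$, then eventually every optimal solution of (2) satisfies*
$$R(\psi)\le Cd^{-1+\varepsilon}.$$

*(ii) Let Assumption 2.4 also hold. For every $H>0$ there is $C_H$ with the following property. If $d^2\ge C_HM^{1/n}\log M$, then eventually $\mathcal F_d$ contains a point with*
$$\theta=0,\qquad R_M(\psi)\le M^{-H},\qquad R(\psi)\ge\frac{\rho_-}{2N}.$$

*(iii) Let Assumptions 2.4 and 2.5 also hold. There are $C_2,c_2>0$ with the following property. If $C_2M^{1/n}\log M\le d^2\le c_2M^{2/n}$, then eventually every optimal solution of (2) satisfies*
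$$\|\theta\|\le\frac1M,\qquad R(\psi)\ge\frac{\rho_-}{2N}.$$

**Remark 4.2.** The mechanism is a competition between two candidates. The true cost pays an approximation error that is polynomial in $1/d$. The zero cost can meet the normalization with a narrow peak in a corner of $X$, whose size on the data is exponentially small in $d^2/M^{1/n}$. The two are comparable when $d^2/M^{1/n}$ is of order $\log M$.

**Remark 4.3.** Some assumption like 2.5 is needed in (iii). If $\bar V$ is a polynomial, then the true pair is optimal for all large $d$. Part (ii) still applies in that case, so a solver with tolerance $M^{-H}$ may return the zero cost.

The proof rests on Lemmas 4.4, 4.5 and 4.6. The first two control a polynomial by its values on the data, and the third constructs the peak.

For a constant $\Lambda$ chosen below, let
$$s=\big\lfloor M^{1/n}/(\Lambda\log M)\big\rfloor^{-1},$$
so that $\Lambda\log M\le sM^{1/n}\le2\Lambda\log M$ for large $M$. We partition $X$ into *cells*, which are cubes of side $s$. For any cube $B\subset X$ of side $s$, let $m_B$ be the number of initial states in $B$, and let $\operatorname{av}_B$ denote the average over these states. Put $C_0=8n\rho_+/\rho_-$. We call $B$ *good* if $m_B\ge\rho_-Ms^n/2$ and
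$$\|p\|_{\infty,B}\le4C_0^k\operatorname{av}_B|p|\qquad\text{for all }k\le\log M\text{ and }p\in P_k. \tag{5}$$

**Lemma 4.4.** *If $\Lambda$ is large enough, then for large $M$ every fixed cube of side $s$ in $X$ is good with probability at least $1-M^{-3}$.*

**PROOF.** By Chernoff's bound, the condition on $m_B$ fails with probability at most $\exp(-\rho_-(\Lambda\log M)^n/8)$. Now condition on a value $m=m_B$ that satisfies it. The $m$ points are independent, and their common law $\nu$ has density at most $\rho_+/(\rho_-|B|)$.

For $p\in P_k$, let $E_p=\{x\in B:|p(x)|<C_0^{-k}\|p\|_{\infty,B}\}$. By (P3), $|E_p|\le4n|B|/C_0$, and hence $\nu(E_p)\le1/2$.

Each $E_p$ is the intersection of two positivity sets of polynomials from a space of dimension at most $v=(2\log M)^n$. Therefore these sets pick out at most $(em/v)^{2v}$ subsets of any $m\ge v$ points [8, Ch. 13]. By the Vapnik–Chervonenkis inequality [8, Thm. 12.5], the probability that some $E_p$ contains more than $3m/4$ of the points is at most
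$$8(em/v)^{2v}e^{-m/512}.$$
Outside this event, (5) holds. Finally, $m/v\ge\rho_-\Lambda^n/2^{n+1}$ and $v\ge\log M$. Thus both failure probabilities are at most $M^{-4}$ when $\Lambda$ is large. ∎

We fix such a $\Lambda$. There are at most $M$ cells, so eventually all of them are good.

**Lemma 4.5.** *Fix $\delta\in(0,1)$, $H>0$, $L\ge1$ and $b\in(0,1/2)$. There is $c>0$ such that the following holds for large $M$. Let $B$ be good, and let $B'$ be a cube of side at most $Ls$ with $B\subset B'\subset X$. Suppose that either*

*(a) $d^2\le cM^{1/n}\log M$, or*

*(b) $d\le cM^{1/n}$ and $B'\subset[b/2,1-b/2]^n$.*

*Then every $p\in P_d$ satisfies*
$$\|p\|_{\infty,B'}\le M^\delta\operatorname{av}_B|p|+M^{-H}\|p\|_\infty. \tag{6}$$

**PROOF.** Let $C_1=4nL^nC_0$. Choose $\beta\in(0,1)$ with $\beta\log C_1<\delta$, and put $k=\lfloor\beta\log M\rfloor$. By (P3) and (5), for large $M$ every $T\in P_k$ satisfies
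$$\|T\|_{\infty,B'}\le4C_1^k\operatorname{av}_B|T|\le M^\delta\operatorname{av}_B|T|. \tag{7}$$

Let $T$ be the Taylor polynomial of degree $k$ of $p$ at the centre $x_0$ of $B'$, and let $\Gamma=e^{(H+3)/\beta}$. For $x\in B'$, consider $\zeta\mapsto p(x_0+\zeta(x-x_0))$ on the disc $|\zeta|\le\Gamma$. We apply (P4) with $r=\Gamma Ls$. In case (a) we have $d\sqrt r\le\sqrt{2c\Gamma L\Lambda}\,\log M$, and in case (b) we have $dr\le2c\Gamma L\Lambda\log M$. So, if $c$ is small, the function is bounded by $M\|p\|_\infty$ on the disc. Cauchy's estimates then give
$$\|p-T\|_{\infty,B'}\le M\|p\|_\infty\sum_{j>k}\Gamma^{-j}\le2M^{-H-2}\|p\|_\infty.$$
Together with (7), this yields
$$\|p\|_{\infty,B'}\le M^\delta\operatorname{av}_B|p|+2(M^\delta+1)M^{-H-2}\|p\|_\infty,$$
and (6) follows. ∎

We record one consequence. Suppose that $V\in P_d$ and $u\ge0$, and let $B$ be a cell for which (6) holds with $B'=B$. If $x_B$ is its centre, then the polynomial $\underline F(x_B)-V$ differs from $u$ by at most $Cs\|F\|_{\rm Lip}$ on $B$. Hence
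$$\|u\|_{\infty,B}\le M^\delta\operatorname{av}_Bu+CM^\delta s\|F\|_{\rm Lip}+M^{-H}(\|F\|_\infty+\|V\|_\infty). \tag{8}$$

**Lemma 4.6.** *Let Assumptions 2.3 and 2.4 hold, and fix $H>0$. Eventually there is a polynomial $p$, which is a square, such that $(\deg p)^2\le C_HM^{1/n}\log M$, $\int_Xp=1$, and $p\le M^{-H}$ on $Y$ and at every observed state.*

**PROOF.** Put $k=\lceil(H+2)\log M\rceil$, $t(x)=\frac1n\sum_jx_j$ and
$$\tau=\frac kn\,(e^4\rho_+M)^{-1/n}.$$
For large $M$ we have $\tau<b$. Then the simplex $\Delta=\{x\in X:t(x)\le\tau\}$ is disjoint from $Y$, so the only observed states in it are initial states. Their expected number is at most $e^{-4}K$, where $K=k^n/n!$. By Chernoff's bound, their number is at least $K$ with probability at most $e^{-3K}$, which is summable in $M$. Since $\dim P_k>K$, eventually there is a nonzero $w\in P_k$ that vanishes at all observed states in $\Delta$.

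Let $r=\lceil(64en/\tau)^{1/2}\rceil$ and $B_0=[0,1/(4r^2)]^n$, and scale $w$ so that $\|w\|_{\infty,B_0}=1$. Define the Fejér polynomial $\Phi$, of degree $r-1$, by
$$\Phi(\sin^2\vartheta)=\Big(\frac{\sin r\vartheta}{r\sin\vartheta}\Big)^2.$$
On $[0,1]$ it satisfies $\Phi(0)=1$ and $0\le\Phi(t)\le\min\{1,1/(r^2t)\}$. By Markov's inequality, $\Phi\ge1/2$ on $[0,1/(4r^2)]$. Hence $f(x)=w(x)\Phi(t(x))^{2k}$ satisfies $\|f\|_\infty\ge4^{-k}$.

Now let $t=t(x)>\tau$. The point $\lambda x$ lies in $B_0$ for $0\le\lambda\le1/(4nr^2t)$. Applying the univariate case of (P3) to $\lambda\mapsto w(\lambda x)$ on $[0,1]$ gives $|w(x)|\le(16nr^2t)^k$. Therefore
$$|f(x)|\le\Big(\frac{16n}{r^2t}\Big)^k\le(4e)^{-k}\le e^{-k}\|f\|_\infty.$$

Set $p=f^2/\int_Xf^2$. Its degree is at most $4kr$, and $(4kr)^2\le Ck^2/\tau\le CkM^{1/n}$. By (P1), $\|p\|_\infty\le Ck^nM$. Thus $p\le Ck^nMe^{-2k}\le M^{-H}$ outside $\Delta$, while $p$ vanishes at the observed states in $\Delta$. ∎

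We can now prove the theorem.

**PROOF OF THEOREM 4.1.** *Part (i).* An optimal solution has $R_M(\psi)\le C/d$ by (4), and $\|F\|_{\rm Lip}\le C$ by (3) and Lemma 3.1(i). Let $\gamma=1/(4n(2n+3))$.

Suppose first that $d\le M^\gamma$. Then Lemma 3.1 gives $|R(\psi)-R_M(\psi)|\le C\omega_Md^{2n+2}\le C/d$, and the claim follows.

Suppose next that $d>M^\gamma$. Take $c_1$ from Lemma 4.5(a) with $\delta=\varepsilon\gamma$, $H=3$ and $L=1$. We have $\|V\|_\infty\le Cd^{2n}\le CM^2$. Since the cells are good and $0\le u\le\psi$,
$$\sum_Bs^n\operatorname{av}_Bu\le\frac{2}{\rho_-M}\sum_{i=1}^Mu(x_1^i)\le\frac{2N}{\rho_-}R_M(\psi).$$
Multiplying (8) by $s^n$ and summing over the cells gives $\|u\|_1\le CM^\delta(1/d+s)+C/M$. Moreover, Lemma 3.1(iii) and $g\le\psi$ give $\langle g,\mu\rangle\le C/d+C\omega_M$. By (1),
$$R(\psi)\le CM^\delta(1/d+s)+C\omega_M.$$
In the present range of $d$ we have $M^\delta\le d^\varepsilon$, $s\le C/d$ and $d\omega_M\le C(\log M)^{3/2}\le Cd^\varepsilon$. This proves (i).

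*Part (ii).* Take $p$ from Lemma 4.6 with $H+1$ in place of $H$, and let $\epsilon=M^{-H-1}$. Since $p\le\epsilon$ on $Y$, we have $0\le q^*p\le\epsilon$. For $\theta=0$ and $V=-p-\alpha\epsilon/(1-\alpha)$, the slack is
$$\psi=p+\alpha(\epsilon-q^*p). \tag{9}$$
Hence $p\le\psi\le p+\epsilon$. It follows that $R_M(\psi)\le2\epsilon$, $R(\psi)\ge\rho_-/N$ and $1\le\int\psi\le1+\epsilon$. Normalizing proves (ii).

*Part (iii).* By decreasing $b$, we may assume that $x^\circ\in Y$. Choose $C_2$ from (ii) so that the optimal value is eventually at most $M^{-\sigma-4}$. Choose $c_2$ so that Lemma 4.5(b) applies with $\delta=1/(2n)$, $H=\sigma+4$ and $L=5\sqrt n$. Note that $M^\delta s\to0$.

Let $B'$ be the cube of side $Ls$ centred at $x^\circ$. Let $B^\pm\subset B'$ be the cubes of side $s$ whose centres lie on the normal to the hypersurface at $x^\circ$, at distance $2\sqrt n\,s$ on either side. For large $M$ we have $B^\pm\subset U^\pm$, and eventually both cubes are good. We fix a sample path on which all the eventual statements above hold.

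We claim that for large $M$, every point of $\mathcal F_d$ with $R_M(\psi)\le M^{-\sigma-4}$ satisfies
$$\|\theta\|+\|V\|_{\infty,Y}\le1/M. \tag{10}$$
Suppose that this fails for infinitely many $M$. For each such $M$, divide an offending pair by the left-hand side of (10). Since $F$ depends on $V$ only through its restriction to $Y$, the rescaled pairs satisfy
$$\|\theta\|+\|V\|_{\infty,Y}=1,\qquad\|F\|_{\rm Lip}\le C,\qquad\|V\|_\infty\le CM^3.$$
In addition, $0\le\psi\le NM^{-\sigma-2}\le s^{\sigma+1}$ at every observed state-action pair.

We first identify the limit of these pairs. Applying (8) to the cells that meet $Y$ gives $\|u\|_{\infty,Y}\le CM^\delta s\to0$. Along a subsequence, $\theta\to\theta_\infty$ and $F\to F_\infty$ uniformly. Then $V=\underline F-u$ converges to $\underline F_\infty$ uniformly on $Y$, and hence
$$F_\infty=\theta_\infty^T\varphi+\alpha q^*\underline F_\infty.$$
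Minimizing over $a$ gives the Bellman equation, so $\underline F_\infty=V_{\theta_\infty}$. Since $\|\theta_\infty\|+\|V_{\theta_\infty}\|_{\infty,Y}=1$, we have $\theta_\infty\ne0$. Lemma 3.1(iii), applied with $V$ set to zero outside $Y$, shows that $\langle g,\mu\rangle\to0$. Thus $\theta_\infty$ explains the expert.

Next we show that $V_{\theta_\infty}$ violates Assumption 2.5(b). On $U$, define
$$f^\pm(x)=\theta^T\varphi^\pm(x)+\alpha\int_YV(y)\kappa^\pm(y,x)\,\mathrm dy.$$
These functions are bounded in $C^{\sigma+1}(U)$, and $\psi(x,\bar\pi(x))=f^\pm(x)-V(x)$ on $U^\pm$. Let $S^\pm$ be their Taylor polynomials of degree $\sigma$ at $x^\circ$. Then $|S^\pm-V|\le Cs^{\sigma+1}$ at the initial states in $B^\pm$. We apply (6) to $S^\pm-V\in P_d$ with $B=B^\pm$, and obtain
$$\|S^+-S^-\|_{\infty,B'}\le\|S^+-V\|_{\infty,B'}+\|S^--V\|_{\infty,B'}\le CM^\delta s^{\sigma+1}.$$
The polynomial $S^+-S^-$ has degree at most $\sigma$. By Markov's inequality on $B'$, all its derivatives at $x^\circ$ are $O(M^\delta s)$, and hence tend to zero.

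The derivatives of $f^\pm$ at $x^\circ$ converge to those of the functions $f_\infty^\pm$ formed from $(\theta_\infty,V_{\theta_\infty})$. So $f_\infty^+$ and $f_\infty^-$ agree at $x^\circ$ up to order $\sigma$. On the other hand, $\theta_\infty$ explains the expert, so $V_{\theta_\infty}=f_\infty^\pm$ almost everywhere on $U^\pm$, and everywhere there by continuity. This contradicts Assumption 2.5(b), and (10) is proved.

Finally, (10) gives $\|F\|_\infty\le C/M$. Hence $\psi(x,\bar\pi(x))\ge\int_A\psi(x,a)\,\mathrm da-C/M$, and
$$R(\psi)\ge\frac{\rho_-}N\int_X\psi(x,\bar\pi(x))\,\mathrm dx\ge\frac{\rho_-}{N}\Big(1-\frac CM\Big).$$
This proves (iii). ∎

For identifiable costs, convergence of the risk implies convergence of the parameter.

**Corollary 4.7.** *Let Assumptions 2.1–2.3 hold, and suppose that only nonnegative multiples of $\bar\theta$ explain the expert. Then $\theta\to\bar\theta$ along any sequence in $\bigcup_d\mathcal F_d$ with $R(\psi)\to0$. In particular, this holds almost surely in Theorem 4.1(i) if $d\to\infty$.*

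**PROOF.** By Lemma 3.1(i) and (3), every subsequence has a further subsequence along which $\theta\to\theta_\infty$ and $F\to F_\infty$ uniformly. Since $\|u\|_1\le CR(\psi)\to0$, we have $V\to\underline F_\infty$ in $L^1$, and hence $\underline F_\infty=V_{\theta_\infty}$. The limiting slack $F_\infty-\underline F_\infty$ has risk zero and integral one. So $\theta_\infty$ explains the expert and has the same normalization as $\bar\theta$, which gives $\theta_\infty=\bar\theta$. ∎

## 5 On practical implementation

### 5.1 Bounding the supremum norm

The peak of Lemma 4.6 can be excluded by adding to (2) a constraint $\|V\|_\infty\le\beta_V$, with $\beta_V>\|\bar V\|_\infty$. Expanding $V$ in an orthonormal basis of $P_d\subset L^2(\mathscr P\mu)$ and using the Cauchy–Schwarz inequality gives
$$\mathbb E\sup_{V\in P_d,\ \|V\|_\infty\le\beta_V}|\langle V,\mu_M-\mu\rangle|\le\beta_V\sqrt{\dim P_d/M}.$$
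Together with Lemma 3.1 and (4), this yields consistency in probability when $d\to\infty$ and $d^n/M\to0$.

Beyond this range, the objective itself loses information about the cost. To state this independently of the normalization, define
$$G_{M,d}(\theta)=\inf\{R_M(\psi_{\theta,V}):V\in P_d,\ \psi_{\theta,V}\ge0\}.$$

**Proposition 5.1.** *Let Assumptions 2.1–2.3 hold. For every data set and every $\theta$,*
$$\lim_{d\to\infty}G_{M,d}(\theta)=\langle\theta^T\varphi,\mu_M\rangle-\min\big\{\langle\theta^T\varphi,\nu\rangle:\nu\ge0,\ \mathscr P\nu=\mathscr P\mu_M,\ q\nu=q\mu_M\big\}. \tag{11}$$
*Moreover, if $(\theta-\bar\theta)^T\varphi$ depends only on the state and $d^n\ge M$, then*
$$G_{M,d}(\theta)\le C_\theta(M/d^n)^{1/(n+1)}.$$
*This bound is achieved by a polynomial $V$ with $\|V\|_\infty\le C_\theta$ and $\int\psi_{\theta,V}\ge1$.*

**PROOF.** For Lipschitz $W$, let $D(W)=\langle g_{\theta,W},\mu_M\rangle$. By (1), $G_{M,d}(\theta)\ge\inf_WD(W)$.

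Conversely, fix $W$. Subtracting a constant from $W$ leaves $g=g_{\theta,W}$ unchanged, so we may assume that $u=u_{\theta,W}\ge0$. Let $Z$ be the set of observed states. For $0<r\le1$, put $\chi(x)=(1-\operatorname{dist}(x,Z)/r)_+$ and $V=W+\chi u$. Then
$$\psi_{\theta,V}=g+(1-\chi)u+\alpha q^*(\chi u)\ge g.$$
The second term vanishes on the data, and the third is at most $CMr^n$. Also, $\|V\|_\infty\le C$ and $\|V\|_{\rm Lip}\le C/r$, with constants depending on $\theta$ and $W$. Lemma 3.1(ii) and the choice $r=(Md)^{-1/(n+1)}$ give
$$G_{M,d}(\theta)\le D(W)+C\Big(Mr^n+\frac1{rd}\Big)=D(W)+2C(M/d^n)^{1/(n+1)}.$$
If $(\theta-\bar\theta)^T\varphi$ depends only on the state, take $W=\bar V$. Then $g=\bar\psi$ and $D(W)=0$, which proves the second assertion.

For general $\theta$, we have shown that the limit in (11) equals $\inf_WD(W)$. Now
$$D(W)=\max_{\nu\ge0,\ \mathscr P\nu=\mathscr P\mu_M}\Big\{\langle\theta^T\varphi,\mu_M-\nu\rangle+\alpha\langle W,q\mu_M-q\nu\rangle\Big\}.$$
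The maximum is over a weakly compact convex set, and the expression is affine and continuous in each of $\nu$ and $W$. By the minimax theorem [15], we may exchange $\inf_W$ and $\max_\nu$. The inner infimum is then $-\infty$ unless $q\nu=q\mu_M$, and (11) follows. ∎

The right-hand side of (11) asks whether the observed actions are the cheapest way to move the observed states to their next-state distribution. This is an inverse optimal transport objective; see [13] for that problem. It does not involve $\alpha$, and it is unchanged when a function of the state is added to the cost.

### 5.2 Smoothing the moment vector

Both failures exploit the fact that $R_M$ evaluates $V$ at finitely many points. We therefore partition $X$ into cubes of side $h=h_M$, where $1/h$ is an integer, and let $B(x)$ be the cube that contains $x$. We replace the objective of (2) by
$$\widetilde R_M(\psi)=\frac1{MN}\sum_{i,t}\frac1{h^n}\int_{B(x_t^i)}\psi(x,a_t^i)\,\mathrm dx. \tag{12}$$
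In the algorithm of [17], this changes only the sample moment vector. The variables and constraints are the same, and $\rho$ need not be known.

**Theorem 5.2.** *Let Assumptions 2.1–2.3 hold, and let $Mh^n/\log M\to\infty$. Eventually, for all $d\ge1$ simultaneously, every minimizer of (12) over $\mathcal F_d$ satisfies*
$$R(\psi)\le C\,(1/d+h+\omega_M).$$

**PROOF.** By Chernoff's bound, eventually each cube contains at least $\rho_-Mh^n/2$ initial states. For any point of $\mathcal F_d$ we then have
$$\langle u,\mu\rangle\le C\|u\|_1\le C\widetilde R_M(u).$$
By (3) and Lemma 3.1(i), $\|g\|_{\rm Lip}\le C$ uniformly in $d$. Hence Lemma 3.1(iii) gives
$$\langle g,\mu\rangle\le R_M(g)+C\omega_M\le\widetilde R_M(g)+C(h+\omega_M).$$
Adding the two bounds yields $R(\psi)\le C(\widetilde R_M(\psi)+h+\omega_M)$. Finally, $\bar\psi$ is Lipschitz and vanishes on the data, so $\widetilde R_M(\bar\psi)\le Ch$. By (4), the optimal value is at most $C(h+1/d)$. ∎

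With $h$ of order $\omega_M$, the modified estimator is consistent however $M$ and $d$ tend to infinity, and Corollary 4.7 applies to it.

## 6 An example: the saturated linear quadratic regulator

We use centred coordinates $X=A=[-1,1]^n$. Consider
$$x_{t+1}=\tfrac12x_t+\tfrac15a_t+w_t,\qquad\varphi(x,a)=(\|x\|^2,\|a\|^2)^T,$$
where the $w_t$ are independent, with mean zero and a common smooth density supported in $[-\frac1{10},\frac1{10}]^n$. The initial state is uniform. Assumptions 2.1 and 2.4 hold with $Y=[-\frac45,\frac45]^n$. Up to normalization, which we ignore here, let $\bar\theta=(25/\alpha-25/8,\ 1)^T$.

### 6.1 Verification of the assumptions

Put $V^0(x)=25\|x\|^2/\alpha+25\,\mathbb E\|w_t\|^2/(1-\alpha)$. Completing the square gives
$$\bar\theta^T\varphi+\alpha q^*V^0=V^0(x)+2\|a+\tfrac54x\|^2.$$
The minimum over $a\in A$ equals $V^0$ on $Y$, and $q^*$ only sees $Y$. Hence
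$$\bar V=V^0+2\sum_j\big(\tfrac54|x_j|-1\big)_+^2,$$
and $\bar\pi(x)$ is the projection of $-\frac54x$ onto $A$. Moreover, $\bar\psi(x,a)\ge2\|a-\bar\pi(x)\|^2$.

Suppose that $\theta$ explains the expert. The set $Y$ is invariant and $\bar\pi$ is linear on it, so policy evaluation gives $V_\theta=\lambda\|x\|^2+\text{const}$ on $Y$, for some $\lambda$. Stationarity at $a=-\frac54x$ gives $\alpha\lambda=25\theta_2$, and minimality gives $\theta_2\ge0$. The Bellman equation then reads $\lambda=\theta_1+25\theta_2/8$. Therefore $\theta=\theta_2\bar\theta$.

So the cost is identifiable, and Assumption 2.2 holds because $\bar\psi\not\equiv0$. Assumption 2.5 holds with $\sigma=2$ and $x^\circ=(\frac45,0,\dots,0)$, since $\bar\pi$ is affine on either side of $\{x_1=\frac45\}$ near $x^\circ$ and $\partial_1^2\bar V$ jumps there by $25/4$. Consequently, the estimate converges to the true cost below the critical degree, provided $d\to\infty$, and to zero in the range of Theorem 4.1(iii).

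### 6.2 The sum-of-squares program

In this example, the collapse also occurs in the finite sum-of-squares program of [17, Sec. 5], for any $d_\psi\ge d_V$. The slack is a polynomial of degree at most $d=2d_V$, so its interpolation is exact, and the normalized feasible set is contained in $\mathcal F_d$. In view of (10), it suffices to certify a slack of the form (9).

By increasing $C_2$, we may take $p$ from Lemma 4.6 with $\deg p\le d/2$ and $H=\sigma+7$. Expand $q^*p=\sum_\gamma c_\gamma T_\gamma$ in tensor Chebyshev polynomials on $\mathbb K$, and use $\epsilon=\sum_\gamma|c_\gamma|\le CM^{2-H}$ in (9). Then $\epsilon-q^*p$ is a nonnegative combination of the polynomials $1\pm T_\gamma$. These satisfy
$$2(1\pm T_\gamma)=(1\pm T_\gamma)^2+\sum_j(1-\eta_j^2)\,U_{\gamma_j-1}(\eta_j)^2\prod_{i<j}T_{\gamma_i}(\eta_i)^2,$$
where $U_k$ are the Chebyshev polynomials of the second kind and $U_{-1}=0$. Since $p$ is a square, (9) has a certificate of degree at most $d$. Its objective value is eventually at most $M^{-\sigma-4}$, as required.

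### 6.3 Raising the degree for fixed data

Theorem 4.1(iii) concerns the size of the estimate. If the degree is raised further, its direction can be wrong as well.

**Proposition 6.1.** *In this example, for every $M$, almost every data set and every $\theta_1\in\mathbb R$, there is $d_0$ with the following property. For all $d\ge d_0$, problem (2) has an optimal solution, with objective value zero, whose parameter is a positive multiple of $\theta=(\theta_1,1)^T$.*

**PROOF.** Let $Z$ be the set of observed states and $Z'$ the set of observed state-action pairs. Almost surely, $Z$ avoids the planes $|x_j|=\frac45$. Choose a constant $\Gamma$ so large that $W=V^0-\Gamma$ satisfies $\psi_{\theta,W}=\bar\psi+u$ with $u\ge1$. The function $u$ is smooth near $Z$.

For small $r$, put $\chi_r(x)=\sum_{z\in Z}(1-\|x-z\|^2/r^2)_+^3$. The function $\psi_r=\bar\psi+(1-\chi_r)u$ vanishes on $Z'$. Since $\bar\pi$ is Lipschitz, it satisfies
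$$\psi_r(\eta)\ge2\|a-\bar\pi(x)\|^2+\min\{1,\operatorname{dist}(x,Z)^2\}\ge c\operatorname{dist}(\eta,Z')^2, \tag{13}$$
with $c$ independent of $r$.

Choose a polynomial $V_r=W+\chi_ru+f_r$ with $\|f_r\|_{C^2}\le r$. Then
$$\psi_{\theta,V_r}=\psi_r+e_r,\qquad e_r=\alpha q^*(\chi_ru)+\alpha q^*f_r-f_r.$$
The noise density is smooth, so $\|q^*f\|_{C^2}\le C\|f\|_1$. Hence $\|e_r\|_{C^2}\to0$ as $r\to0$.

Let $J(e)$ be the vector of values and gradients of $e$ on $Z'$. Let $\mathcal J$ be the space of vectors $J(\alpha q^*f-f)$ with $f$ a polynomial. It is finite dimensional, and hence closed, so it contains these vectors for every $f\in C^2(X)$. Multiplying $f$ by smooth cutoffs that vanish on shrinking neighbourhoods of $Z$ shows that it also contains $J(\alpha q^*f)$. Thus $J(e_r)\in\mathcal J$.

A fixed linear right inverse on $\mathcal J$ now gives polynomials $p_r$, tending to zero in $C^2$, such that $e_r'=e_r+\alpha q^*p_r-p_r$ satisfies $J(e_r')=0$. By Taylor's theorem, $|e_r'(\eta)|\le o(1)\operatorname{dist}(\eta,Z')^2$ uniformly on $\mathbb K$. By (13), for small $r$ the slack $\psi_{\theta,V_r+p_r}=\psi_r+e_r'$ is nonnegative, is not identically zero, and vanishes on the data. It remains to normalize it and to take $d_0=\deg(V_r+p_r)$. ∎

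For instance, $\theta_1=0$ gives the cost $\|a\|^2$, whose optimal policy applies no control at all.

## 7 Conclusions

We have determined how the polynomial degree and the number of demonstrations must be balanced in the IOC estimator of [17]. Without norm bounds, the critical degree is of order $(M^{1/n}\log M)^{1/2}$. With a supremum-norm bound, the estimator is consistent for growing $d=o(M^{1/n})$, while for $d\gg M^{1/n}$ wrong state costs are asymptotically optimal. Smoothing the moment vector removes the restriction on the degree.

Several questions remain. The constants in Theorem 4.1(i) and (iii) do not match, and we make no claim about the direction of the vanishing estimate in (iii). The positive results impose nonnegativity exactly, so they do not quantify the certificate degree. Our analysis also requires a transition density, and the critical degree for deterministic systems is open.
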